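# Converting Disturbance Response Controllers to State Feedback with No Loss in LQ Cost and Sharp Loss in Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discrete-time linear plant with $n$ states, full state measurement and a disturbance of identity covariance. We prove that every stabilizing disturbance response controller (DRC), of any order and whether optimal or not, can be converted into a stabilizing static gain that increases no quadratic cost. When both loops are driven by the same white Gaussian noise, the state and input of the static loop are the conditional expectation of those of the DRC loop, given the state of the static loop.

The same gain enlarges the $\mathcal H_\infty$ norm from the disturbance to any linear combination of states and inputs by a factor of at most $2n$. It enlarges the set reachable under bounded disturbances by a factor of at most $\chi(\frac2\pi n\ln n+10n)$, where $\chi$ is the ratio of the outer and inner radii of the symmetric convex disturbance set. Among conversions that do not increase the LQ cost, the first factor is the best possible, and the second is the best possible up to a factor $1+o(1)$. With noisy measurements, the Kalman filter followed by a static gain attains the upper bounds with $2n$ in place of $n$, up to an arbitrarily small additive error.

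The gain solves an explicit matrix equation. Its existence is proved by a degree argument, and we do not give a polynomial-time algorithm.

## 1. Introduction

The linear quadratic regulator (LQR) problem in discrete time reads

$$
\begin{aligned}
\min\quad & C:=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t+2u_t^\top Sx_t\big)\\
\text{subject to}\quad & x_{t+1}=Ax_t+Bu_t+w_t .
\end{aligned}\tag{1}
$$

Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, the noise $w_t$ is white with mean zero and covariance $I$, and the stage cost is positive definite. The solution is a static feedback $u_t=K_\star x_t$.

Practical designs add constraints to (1), such as hard bounds on states and inputs or bounds on $\mathcal H_\infty$ norms. The resulting problems are nonconvex in a static gain. They are convex in the coefficients of a *disturbance response controller* (DRC),

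$$
u_t=L_1w_{t-1}+\dots+L_Hw_{t-H}.\tag{2}
$$

For this reason DRCs are used in robust predictive control (Goulart et al., 2006), system level synthesis (Wang et al., 2019) and online control (Agarwal et al., 2019; Li et al., 2021). A static gain is much simpler to implement, so one would like to design a DRC and then convert it.

Zhang et al. (2023) gave such a conversion for the unconstrained problem. They showed that the first coefficient of the optimal DRC approaches $K_\star$ exponentially fast in $H$, and they asked whether anything similar holds in constrained or distributed LQ control. Their argument uses the fact that the optimal controller is static. Under constraints this fails, and optimal linear controllers can have arbitrarily high order (Diaz-Bobillo and Dahleh, 1992; Megretski, 1994). A conversion must then handle DRCs that are far from every static gain.

**Our contribution.** We show that every stabilizing DRC can be converted, provided the gain is not required to be sparse. For a stable plant and the controller (2), the gain satisfies

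$$
K=\Big(\sum_{k=1}^{H}L_k(F^{k-1})^\top\Big)\Big(\sum_{k\ge0}F^k(F^k)^\top\Big)^{-1},\qquad F=A+BK .
$$

Thus $K$ combines all coefficients of the DRC, with weights supplied by its own closed loop. The equation involves neither the cost nor the constraints.

- A stabilizing solution always exists, and it increases no quadratic cost. It enlarges $\mathcal H_\infty$ norms from $w$ by a factor of at most $2n$. It enlarges reachable sets by a factor of at most $\chi(\frac2\pi n\ln n+10n)$, where $\chi$ is the aspect ratio of the symmetric convex disturbance set (Theorem 1). These factors do not depend on $A$, $B$, $H$ or any stability margin.
- Among conversions that do not increase the LQ cost, the factor $2n$ is exact. The second factor is asymptotically exact for every such disturbance set (Theorem 3).
- The same gain has plant-independent guarantees for two classes of non-Gaussian and colored noise (Corollary 4).
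- For output feedback, the Kalman filter followed by a static gain obeys the upper bounds with $2n$ in place of $n$, up to an arbitrarily small additive error (Theorem 5).

The proof has two steps. First, the equation for $K$ says that the static response is the orthogonal projection of the DRC response onto the modes of the static loop. A projection cannot increase energy, so solutions stay away from the stability boundary, and a degree argument produces one. Second, the range of this projection is $n$-dimensional and shift invariant. This bounds the projection in norms other than $\ell_2$, wherever the poles lie.

**Related Work.** Static state feedback is optimal for a single $\mathcal H_\infty$ criterion (Khargonekar et al., 1988) and for monotone criteria of the stationary covariance (Rotea, 1993; see also Cohen et al., 2018). The gain behind the second fact is the regression of $u_t$ on $x_t$. It increases no quadratic cost, but it can violate constraints by an unbounded factor even when $n=1$ (Section 5). For peak-to-peak gains, memory can be removed at the price of nonlinearity (Shamma, 1993; Mirkin et al., 2003).

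For mixed specifications, the usual route to static or plant-order controllers minimizes an upper bound on the cost (Bernstein and Haddad, 1989; Khargonekar and Rotea, 1991; Scherer et al., 1997). This route is convex, and loosening the $\mathcal H_\infty$ level can make its relative loss in cost small. However, the upper bound generally exceeds the true cost, and the gain depends on the specification. We know of no earlier result that matches the true cost with a plant-independent relaxation of the constraints.

Several of our tools are classical. Orthogonality between an approximation error and the modes of the approximant is a first-order condition in $\mathcal H_2$ model reduction (Meier and Luenberger, 1967). Fixed-point arguments for related equations appear in adaptive filtering (Regalia et al., 1997). The norm estimates use the formula for projections onto model spaces (Nikolski, 1986), the Hankel bound of Boyd and Doyle (1987), and integration by parts in the manner of LeVeque and Trefethen (1984). The lower bound uses the extremal function of Landau (1913).

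## 2. Preliminaries and Problem Setup

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and we set $z_t=(x_t,u_t)$. For a sequence $f=(f_k)_{k\ge0}$ of vectors or matrices, let

$$
\hat f(\zeta)=\sum_{k\ge0}f_k\zeta^k,\qquad \|f\|_1=\sum_{k\ge0}\|f_k\|,\qquad \|f\|_{\mathcal H_\infty}=\max_{|\zeta|=1}\|\hat f(\zeta)\| .
$$

For vector sequences, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ denote the $\ell_2$ inner product and norm. A matrix is stable if its spectral radius is less than one. All random processes are taken in steady state.

### 2.1 State-feedback controllers

A gain $K\in\mathbb R^{m\times n}$ is stabilizing if $F=A+BK$ is stable. The feedback $u_t=Kx_t$ then produces

$$
z^K_t=(x_t^K,u_t^K)=\sum_{k\ge0}\Phi^K_kw_{t-1-k},\qquad \Phi_k^K=\begin{bmatrix}I\\K\end{bmatrix}F^k .
$$

### 2.2 Disturbance response controllers

A *response* is a sequence of real matrices $\Phi_k=\begin{bmatrix}X_k\\U_k\end{bmatrix}$ such that

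$$
X_0=I,\qquad X_{k+1}=AX_k+BU_k,\qquad \|\Phi\|_1<\infty .\tag{3}
$$

It describes the closed loop $z_t=\sum_{k\ge0}\Phi_kw_{t-1-k}$.

If $A$ is stable, the DRC (2) gives a response with $U_k=L_{k+1}$ for $k<H$ and $U_k=0$ afterwards. If $A$ is unstable, a DRC added to a pre-stabilizing gain gives a response. So does any internally stabilizing linear time-invariant controller. We therefore work with (3) and make no stability assumption on $A$.

### 2.3 Costs and constraints

The covariance and the LQ cost of a response are

$$
\operatorname{Cov}(\Phi)=\sum_{k\ge0}\Phi_k\Phi_k^\top,\qquad C(\Phi)=\operatorname{trace}\left(\begin{bmatrix}Q&S^\top\\S&R\end{bmatrix}\operatorname{Cov}(\Phi)\right).
$$

We abbreviate $C(K)=C(\Phi^K)$. These formulas do not require Gaussian noise. Any positive definite noise covariance can be reduced to $I$ by a change of state coordinates.

A *disturbance set* is a compact convex set $W=-W$ with nonempty interior. Its support function is $h_W(v)=\max_{w\in W}v^\top w$. Its inner radius, outer radius and aspect ratio are

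$$
r_{\rm in}=\min_{\|v\|=1}h_W(v),\qquad r_{\rm out}=\max_{\|v\|=1}h_W(v),\qquad \chi(W)=r_{\rm out}/r_{\rm in}.
$$

A ball has $\chi=1$, and a cube has $\chi=\sqrt n$. The reachable set of a response is the compact convex set

$$
\mathcal R_W(\Phi)=\Big\{\sum_{k\ge0}\Phi_kw_k:\ w_k\in W\Big\}.
$$

For a closed set $\mathcal Z$, the constraint $z_t\in\mathcal Z$ holds at all times and for all disturbances in $W$ exactly when $\mathcal R_W(\Phi)\subseteq\mathcal Z$.

Given such a set, output matrices $D_j$ and levels $\gamma_j$, consider the constrained LQ problem

$$
\inf_\Phi\ C(\Phi)\quad\text{subject to}\quad \mathcal R_W(\Phi)\subseteq\alpha\mathcal Z,\qquad \|D_j\Phi\|_{\mathcal H_\infty}\le\beta\gamma_j\ \text{ for all }j .\tag{4}
$$

Let $C_{\rm DRC}(\alpha,\beta)$ be its value over all responses, and $C_{\rm SF}(\alpha,\beta)$ its value over the responses of stabilizing gains. The nominal problem has $\alpha=\beta=1$.

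## 3. Main Results

Throughout, let

$$
\Lambda_n=\tfrac2\pi\,n\ln n+10n .
$$

### 3.1 Systems with full state measurement

**Theorem 1 (Main Result).** *For every response $\Phi$, the equation*

$$
\sum_{k\ge0}(U_k-KX_k)\big((A+BK)^k\big)^\top=0\tag{5}
$$

*has a stabilizing solution $K$. Every stabilizing solution has the following properties.*

*(a) The covariances satisfy*

$$
\operatorname{Cov}(\Phi)=\operatorname{Cov}(\Phi^K)+\operatorname{Cov}(\Phi-\Phi^K),\tag{6}
$$

*so $C(K)\le C(\Phi)$ for every positive semidefinite stage cost. If both loops are driven by the same white Gaussian noise, then*

$$
z_t^K=\mathbb E\big[z_t\,\big|\,x_t^K\big],
$$

*and $\mathbb E\,\phi(z_t^K)\le\mathbb E\,\phi(z_t)$ for every convex function $\phi:\mathbb R^{n+m}\to\mathbb R$.*

*(b) For every output matrix $D$, we have $\|D\Phi^K\|_{\mathcal H_\infty}\le2n\,\|D\Phi\|_{\mathcal H_\infty}$.*

*(c) For every disturbance set $W$, we have $\mathcal R_W(\Phi^K)\subseteq\chi(W)\Lambda_n\,\mathcal R_W(\Phi)$.*

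A single gain serves all costs, outputs and disturbance sets. Applying the theorem to each feasible point of (4) gives a relationship between the two controller classes in constrained LQ control.

**Corollary 2 (Constrained LQ control).** *For every plant and all constraints in (4),*

$$
C_{\rm SF}\big(\chi(W)\Lambda_n,\,2n\big)\ \le\ C_{\rm DRC}(1,1)\ \le\ C_{\rm SF}(1,1).
$$

**Remark (Discussion on the first coefficient).** The term $k=0$ in (6) gives $C(\Phi)-C(K)\ge\lambda_{\min}(R)\|U_0-K\|_F^2$. Completion of squares gives $C(K)-C(K_\star)\ge\lambda_{\min}(R)\|K-K_\star\|_F^2$. Hence

$$
\|U_0-K\|_F^2+\|K-K_\star\|_F^2\le\frac{C(\Phi)-C(K_\star)}{\lambda_{\min}(R)} .
$$

For a nearly optimal unconstrained DRC, the gain $K$, the first coefficient $U_0$ and $K_\star$ are therefore all close. This is the regime studied by Zhang et al. (2023). Outside it, the first coefficient need not even be stabilizing.

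**Remark (Discussion on computation).** Equation (5) is a system of $mn$ nonlinear equations in $mn$ unknowns. We prove that it has a stabilizing solution. We claim neither uniqueness nor a bound on the complexity of finding one.

### 3.2 Sharpness of the factors

Both factors are needed even for one input and one constraint. For $m=1$, write $u(\Phi)=(U_k^\top)_{k\ge0}$, and define $\|f\|_W=\sum_kh_W(f_k)$. Then $\|u(\Phi)\|_W$ is the largest input magnitude that disturbances in $W$ can cause.

**Theorem 3 (Sharpness).** *Let $m=1$, $Q=I$, $R=1$ and $S=0$. Choose a norm $\|\cdot\|_*$ and a number $\lambda>0$ in one of two ways:*

*(a) $\|\cdot\|_*=\|\cdot\|_{\mathcal H_\infty}$ and $\lambda<2n$;*

*(b) $\|\cdot\|_*=\|\cdot\|_W$ for a disturbance set $W\subset\mathbb R^n$, and $\lambda<\frac2\pi\chi(W)(n-d-1)\ln(d+1)$ for some integer $1\le d\le n-2$.*

*Then there are a stable $A\in\mathbb R^{n\times n}$, a vector $B\in\mathbb R^n$ and a DRC of finite order, whose response $\Phi$ has $C(\Phi)<C(0)$, with the following property. For every $\theta\in(0,1]$ and every stabilizing gain $K$,*

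$$
C(0)-C(K)\ge\theta\big(C(0)-C(\Phi)\big)\quad\Longrightarrow\quad\|u(\Phi^K)\|_*>\theta\lambda\,\|u(\Phi)\|_* .
$$

Take $\theta=1$ and, in (b), $d=\lceil n/\ln n\rceil$. Together with Theorem 1, this determines the relaxation that a static gain needs, in the worst case, to match the LQ cost of a DRC.

| Constraint | Worst-case relaxation |
|---|---|
| $\mathcal H_\infty$ bound | exactly $2n$ |
| Hard bound, $W$ a ball | $(\frac2\pi+o(1))\,n\ln n$ |
| Hard bound, $W$ a cube | $(\frac2\pi+o(1))\,n^{3/2}\ln n$ |
| Hard bound, any disturbance set $W$ | $(\frac2\pi+o(1))\,\chi(W)\,n\ln n$ |

The $o(1)$ terms are uniform in $W$. Theorem 3 covers gains that match the cost of the DRC, or retain a fixed fraction of its improvement over the open loop. It does not cover gains that may lose a fixed fraction of the total cost.

### 3.3 Extension to other disturbances

Let $P_-$ be the operator that keeps the Fourier coefficients of negative index of a function on the unit circle. For a scalar spectral density $s$, let $\|P_-\|_s$ be its norm on $L^2(s\,d\omega)$. This norm is finite when $s$ is a Muckenhoupt $A_2$ weight (Hunt et al., 1973). Examples are the long-memory spectra $s(\omega)=|1-e^{i\omega}|^{-a}$ with $0\le a<1$.

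**Corollary 4.** *Let $K$ be any stabilizing solution of (5).*

*(a) Suppose the entries of all the vectors $w_t$ are independent copies of one integrable symmetric random variable. Then every convex $\phi:\mathbb R^{n+m}\to[0,\infty)$ satisfies*

$$
\mathbb E\,\phi(z^K_t)\le\mathbb E\,\phi\big(\sqrt n\,\Lambda_nz_t\big).
$$

*(b) Suppose $w$ is stationary with mean zero and spectral density $s(\omega)I$, where $\|P_-\|_s<\infty$. Then*

$$
\mathbb E\big[z_t^K(z_t^K)^\top\big]\preceq\|P_-\|_s^2\ \mathbb E\big[z_tz_t^\top\big].
$$

The gain does not depend on the noise law in (a) or on the spectrum in (b). The factor in (b) is also independent of $n$.

### 3.4 Extension to output feedback

Suppose that only $y_t=C_yx_t+v_t$ is measured, and let $d_t=(w_{t-1},v_t)$ be white with identity covariance. A stabilizing linear controller gives a closed loop $z_t=\sum_k\Phi_kd_{t-k}$. We define $\operatorname{Cov}(\Phi)$ and $\mathcal R_W(\Phi)$ as before, with $W$ now a disturbance set for $d_t$. Let $\hat x_t$ be the steady-state Kalman estimate of $x_t$ from the measurements up to time $t$, and let $\mathbb B$ be the Euclidean unit ball.

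**Theorem 5 (Output feedback).** *Let $\Phi$ be the closed loop of an internally stabilizing, causal, linear time-invariant controller of any finite order. For every $\delta>0$ there is a gain $K$ such that the controller $u_t=K\hat x_t$ is stabilizing, and its closed loop $\Phi'$ satisfies, for all $D$ and $W$,*

$$
\begin{aligned}
\operatorname{Cov}(\Phi')&\preceq\operatorname{Cov}(\Phi)+\delta I,\\
\|D\Phi'\|_{\mathcal H_\infty}&\le4n\,\|D\Phi\|_{\mathcal H_\infty}+\delta\|D\|,\\
\mathcal R_W(\Phi')&\subseteq\chi(W)\Lambda_{2n}\,\mathcal R_W(\Phi)+\delta\,r_{\rm out}\mathbb B .
\end{aligned}
$$

The new controller has order $n$, and its observer does not depend on the constraints. In this sense the separation principle survives in constrained LQ control, up to plant-independent factors. We do not claim that the constants in Theorem 5 are optimal.

## 4. Proof of the Main Result

We first show that (5) describes a projection (Lemma 6) and has a solution (Lemma 7). We then bound the norms of the projection (Lemma 8). Theorem 3, Corollary 4 and Theorem 5 are proved in Appendices B, C and D.

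### 4.1 Solutions of equation (5)

For use in Appendix D, this subsection allows the initial condition in (3) to be $X_0=E$, where $E\in\mathbb R^{n\times p}$ and $EE^\top\succ0$. For a stabilizing $K$, put

$$
\Phi_k^K=\begin{bmatrix}I\\K\end{bmatrix}F^kE,\qquad\Sigma_K=\sum_{k\ge0}F^kE(F^kE)^\top,\qquad\mathcal E(K)=\sum_{k\ge0}(U_k-KX_k)(F^kE)^\top .
$$

Equation (5) is $\mathcal E(K)=0$ with $E=I$. Let $\Pi_K$ be the orthogonal projection of $\ell_2(\mathbb C^p)$ onto

$$
\mathcal M_K=\big\{\big((F^kE)^\top y\big)_{k\ge0}:\ y\in\mathbb C^n\big\}.
$$

**Lemma 6.** *If $K$ is stabilizing and $\mathcal E(K)=0$, then*

$$
\sum_{k\ge0}\Phi_k(F^kE)^\top=\begin{bmatrix}I\\K\end{bmatrix}\Sigma_K .\tag{7}
$$

*Consequently (6) holds, and for every $c\in\mathbb C^{n+m}$,*

$$
\big((\Phi_k^K)^\top c\big)_{k\ge0}=\Pi_K\big(\Phi_k^\top c\big)_{k\ge0}.\tag{8}
$$

*Proof.* Let $Y=\sum_kX_k(F^kE)^\top$. Since $X_{k+1}=FX_k+B(U_k-KX_k)$,

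$$
Y=EE^\top+FYF^\top+B\,\mathcal E(K)F^\top=EE^\top+FYF^\top .
$$

As $F$ is stable, this equation has the unique solution $Y=\Sigma_K$. The equation $\mathcal E(K)=0$ then reads $\sum_kU_k(F^kE)^\top=K\Sigma_K$, which proves (7).

By (7), $\sum_k(\Phi_k-\Phi_k^K)(F^kE)^\top=0$. The cross terms in the expansion of $\operatorname{Cov}(\Phi)$ therefore vanish, which gives (6). The same identity shows that $((\Phi_k-\Phi_k^K)^\top c)_k$ is orthogonal to $\mathcal M_K$. Since $((\Phi_k^K)^\top c)_k$ lies in $\mathcal M_K$, we obtain (8). ∎

**Lemma 7.** *For every response there is a stabilizing $K$ with $\mathcal E(K)=0$.*

*Proof.* We use the homotopy invariance of the Brouwer degree (Deimling, 1985, Chapter 1) in the following form. Let $\mathcal O\subset\mathbb R^N$ be bounded and open. Let $\mathcal E_s:\overline{\mathcal O}\to\mathbb R^N$, $s\in[0,1]$, be a continuous homotopy with no zeros on $\partial\mathcal O$. If $\mathcal E_0$ is smooth and has exactly one zero, at which its derivative is invertible, then $\mathcal E_1$ has a zero.

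*The homotopy.* The pair $(A,B)$ is stabilizable. Indeed, if $v\neq0$, $v^*A=\mu v^*$ and $v^*B=0$, then $v^*X_k=\mu^kv^*E$ tends to zero, so $|\mu|<1$. Fix a stabilizing $K_0$. For $s\in[0,1]$, the sequence $\Phi^{(s)}=(1-s)\Phi^{K_0}+s\Phi$ is a response. Let $\mathcal E_s$ be the corresponding map. It is jointly continuous in $s$ and the stabilizing gain $K$, and it is smooth in $K$.

*The zeros lie in a compact set.* Let $b=\max_s\operatorname{trace}\operatorname{Cov}(\Phi^{(s)})$. By (6), every stabilizing zero of every $\mathcal E_s$ belongs to

$$
\mathcal K_b=\big\{K\text{ stabilizing}:\ \operatorname{trace}\Sigma_K+\operatorname{trace}(K\Sigma_KK^\top)\le b\big\}.
$$

Since $\Sigma_K\succeq EE^\top\succ0$, both $K$ and $\Sigma_K$ are bounded on $\mathcal K_b$. Any limit $(K,\Sigma)$ of such pairs satisfies $\Sigma=EE^\top+F\Sigma F^\top$ with $\Sigma\succ0$. By Lyapunov's theorem, $K$ is then stabilizing and $\Sigma=\Sigma_K$. Hence $\mathcal K_b$ is compact. Choose a bounded open set $\mathcal O\supset\mathcal K_b$ whose closure consists of stabilizing gains. No $\mathcal E_s$ vanishes on $\partial\mathcal O$.

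*The initial map.* We have

$$
\mathcal E_0(K)=(K_0-K)\,Y(K),\qquad Y(K)=\sum_{k\ge0}(A+BK_0)^kE\,(F^kE)^\top .
$$

At any zero, (7) gives $Y(K)=\Sigma_K\succ0$. So $K_0$ is the only zero. The derivative there is $\Delta\mapsto-\Delta\Sigma_{K_0}$, which is invertible. Therefore $\mathcal E_1=\mathcal E$ has a zero in $\mathcal O$. ∎

### 4.2 Norms of the projection

Call a subspace of $\ell_2(\mathbb C^p)$ *shift invariant* if it contains $(f_1,f_2,\dots)$ whenever it contains $(f_0,f_1,\dots)$. The subspace $\mathcal M_K$ is shift invariant and has dimension $n$.

**Lemma 8.** *Let $\Pi$ be the orthogonal projection onto a shift-invariant subspace of $\ell_2(\mathbb C^p)$ of dimension at most $n$. There is a rational $p\times p$ matrix function $\Theta$, unitary on the unit circle, such that every summable $f$ satisfies*

$$
\widehat{\Pi f}=\Theta\,P_-(\Theta^*\hat f).\tag{9}
$$

*Moreover,*

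$$
\|\Pi f\|_{\mathcal H_\infty}\le2n\,\|f\|_{\mathcal H_\infty},\qquad\|\Pi f\|_1\le\Lambda_n\|f\|_1 .\tag{10}
$$

The proof is in Appendix A. Shift invariance is essential, since a general orthogonal projection of rank one can have arbitrarily large norm on $\ell_1$.

### 4.3 Proof of Theorem 1

Take $E=I$. Lemma 7 gives a stabilizing solution of (5). Let $K$ be any such solution.

(a) Identity (6) is part of Lemma 6. For white Gaussian noise, $z_t$ and $x_t^K$ are jointly Gaussian with mean zero. The covariance of $x_t^K$ is $\Sigma_K$, and their cross covariance is given by (7). Hence $\mathbb E[z_t\mid x_t^K]=(x_t^K,Kx_t^K)$. Jensen's inequality gives the claim for convex $\phi$.

(b) Let $a$ be a complex unit vector. Apply (8) and (10) with $c=D^\top a$ to get

$$
\big\|(D\Phi^K)^\top a\big\|_{\mathcal H_\infty}\le2n\,\big\|(D\Phi)^\top a\big\|_{\mathcal H_\infty}\le2n\,\|D\Phi\|_{\mathcal H_\infty}.
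$$

Now take the supremum over $a$.

(c) For real $c$, put $f_k=\Phi_k^\top c$. The support function of $\mathcal R_W(\Phi)$ at $c$ is $\|f\|_W$. By (8), that of $\mathcal R_W(\Phi^K)$ is $\|\Pi_Kf\|_W$. By (10),

$$
\|\Pi_Kf\|_W\le r_{\rm out}\|\Pi_Kf\|_1\le r_{\rm out}\Lambda_n\|f\|_1\le\chi(W)\Lambda_n\|f\|_W .
$$

Both sets are compact and convex, so the inclusion follows. ∎

## 5. Examples

**Two simpler conversions fail.** Let $n=1$, $A=0$, $B=[1\ \ 1]$ and $W=[-1,1]$. For an integer $\ell\ge1$, set

$$
X_k=1+\frac{\min\{k,2\ell-k\}}{\sqrt\ell}\quad(0\le k\le2\ell),\qquad X_k=0\quad(k>2\ell).
$$

Let the second entry of $U_k$ be $1$ at $k=\ell$ and $0$ otherwise, and choose the first entry so that $BU_k=X_{k+1}$. This is a DRC of order $2\ell$ whose second input has peak value $1$.

- Using the first coefficient as a gain gives the closed-loop pole $1+1/\sqrt\ell$, which is unstable.
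- The regression gain is $\sigma^{-1}\sum_kU_kX_k$, where $\sigma=\sum_kX_k^2$. Its pole $F$ satisfies $2\sigma(1-F)=X_0^2+\sum_k(X_{k+1}-X_k)^2=4$, and its second entry is $(1+\sqrt\ell)/\sigma$. The peak of the second input is therefore $(1+\sqrt\ell)/2$, which is unbounded in $\ell$.
- For any stabilizing solution of (5), identity (7) shows that the second entry of $K$ is $(1-F^2)F^\ell$. The peak of the second input is $(1+|F|)|F|^\ell<2$ for every $\ell$.

**Sparsity cannot be preserved.** Consider

$$
x^1_{t+1}=w^1_t,\qquad x^2_{t+1}=a\,x_t^1+w^2_t,\qquad x^3_{t+1}=x^2_t+u_t+w^3_t .
$$

The DRC $u_t=-a\,w^1_{t-2}$ uses only the disturbance of the first subsystem, and it gives $x^3$ the variance $2$. Every gain $u_t=kx^1_t$ gives $x^3$ a variance of at least $a^2+2$. So for distributed controllers, the covariance bound of Theorem 1 has no counterpart with a plant-independent factor.

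## 6. Conclusion

With full state measurement and nondegenerate white noise, every stabilizing DRC has an orthogonal projection that is itself the closed loop of a stabilizing static gain. This gain increases no quadratic cost. It loosens $\mathcal H_\infty$ and hard constraints by factors that depend only on the state dimension and the shape of the disturbance set. For conversions that preserve the cost, the first factor is exact and the second is asymptotically exact. Whether such a gain can be found in polynomial time remains open.

## Appendix A. Proof of Lemma 8

The bounds increase with $n$, so we may assume that the dimension is exactly $n$.

**Step 1: formula (9).** This formula is classical, and we derive it to fix notation. Choose an orthonormal basis of the subspace. In this basis, let $T$ represent the shift and let $\mathsf C$ represent the map $f\mapsto f_0$. The element with coordinates $y$ is then $(\mathsf CT^ky)_k$. We have $T^*T+\mathsf C^*\mathsf C=I$. The matrix $T$ is stable, because repeated shifts of an $\ell_2$ sequence tend to zero.

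Complete the orthonormal columns to a unitary matrix $\begin{bmatrix}T&\mathsf B\\\mathsf C&\mathsf D\end{bmatrix}$ of size $n+p$, and define

$$
\Theta(\zeta)=\mathsf D+\zeta\,\mathsf C(I-\zeta T)^{-1}\mathsf B=\sum_{s\ge0}\Theta_s\zeta^s .
$$

Fix $|\zeta|=1$ and $v\in\mathbb C^p$, and let $\xi=\zeta(I-\zeta T)^{-1}\mathsf Bv$. The unitary matrix maps $(\xi,v)$ to $(\bar\zeta\xi,\Theta(\zeta)v)$. Hence $\Theta(\zeta)$ is unitary.

The same matrix maps $(q,0)$ to $(Tq,\mathsf Cq)$. Comparing inner products gives $v^*\Theta(\zeta)^*\mathsf Cq=\xi^*(I-\zeta T)q$ for all $v$ and $q$. Thus

$$
\Theta(\zeta)^*\,\mathsf C(I-\zeta T)^{-1}=\bar\zeta\,\mathsf B^*(I-\bar\zeta T^*)^{-1}.\tag{A.1}
$$

The coordinates of $g=\Pi f$ are $y=\sum_k(T^*)^k\mathsf C^*f_k$, and $\hat g(\zeta)=\mathsf C(I-\zeta T)^{-1}y$. By (A.1),

$$
\Theta(\zeta)^*\hat g(\zeta)=\sum_{j\ge0}h_j\bar\zeta^{\,j+1},\qquad h_j=\mathsf B^*(T^*)^jy=\sum_{k\ge0}\Theta_{j+k+1}^*f_k .\tag{A.2}
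$$

The last sum is the Fourier coefficient of $\Theta^*\hat f$ of index $-(j+1)$. This proves (9).

**Step 2: the $\mathcal H_\infty$ bound.** By (A.2), the Hankel matrix $[h_{i+j}]$ has rank at most $n$. Apply Lemma 11 (Appendix E) to the function $\zeta\mapsto\bar\zeta\,\Theta(\bar\zeta)^*\hat f(\bar\zeta)$, whose coefficient of index $j\ge0$ is $h_j$. This gives

$$
\|g\|_{\mathcal H_\infty}\le\sum_{j\ge0}\|h_j\|\le2n\,\|f\|_{\mathcal H_\infty}.
$$

**Step 3: the $\ell_1$ bound.** By the triangle inequality, it suffices to treat a sequence $f$ with a single nonzero term $f_k$ of norm one. For such an $f$, (A.2) gives

$$
\|\hat g(\zeta)\|\le\Big\|\sum_{s>k}\Theta_s\zeta^s\Big\|.
$$

We have $\Theta'(\zeta)=\mathsf C(I-\zeta T)^{-2}\mathsf B$. Unitarity and the stability of $T$ imply

$$
\sum_{k\ge0}(T^*)^k\mathsf C^*\mathsf CT^k=\sum_{k\ge0}T^k\mathsf B\mathsf B^*(T^*)^k=I_n .
$$

By the Cauchy–Schwarz inequality and Parseval's identity,

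$$
\frac1{2\pi}\int_{-\pi}^{\pi}\|\Theta'(e^{i\omega})\|\,d\omega\le\frac1{2\pi}\int_{-\pi}^{\pi}\big\|\mathsf C(I-e^{i\omega}T)^{-1}\big\|_F\,\big\|(I-e^{i\omega}T)^{-1}\mathsf B\big\|_F\,d\omega\le n .
$$

Lemma 12 (Appendix E) now gives $\|g\|_{\mathcal H_\infty}\le\frac1\pi\ln n+5$. Since $g_j=\mathsf CT^jy$, the Hankel matrix $[g_{i+j}]$ has rank at most $n$. A second application of Lemma 11 yields

$$
\|g\|_1\le2n\big(\tfrac1\pi\ln n+5\big)=\Lambda_n .\qquad∎
$$

## Appendix B. Proof of Theorem 3

In this appendix all sequences take values in $\mathbb R^n$, and $\|\cdot\|_*$ is either norm of Theorem 3. Both norms are at most a multiple of $\|f\|_1$ and at least a positive multiple of $\|f_0\|$. We first show that any projection of large norm gives a hard instance.

**Lemma 9.** *Let $\Pi$ be the orthogonal projection onto a shift-invariant subspace $\mathcal M\subset\ell_2(\mathbb R^n)$ of dimension $n$. If $\|\Pi f\|_*>\lambda\|f\|_*$ for some summable $f$, then the conclusion of Theorem 3 holds for this $\lambda$.*

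*Proof.* As in Appendix A, write $\mathcal M=\{(\mathsf CT^ky)_k\}$ with real $n\times n$ matrices $\mathsf C$ and $T$, where $T$ is stable. Small changes in $\mathsf C$ and $T$, and small changes of $f$ in $\ell_1$, change $\Pi f$ only slightly in $\ell_1$. We may therefore assume that $\mathsf C$ and $T$ are invertible, that $f$ has finite support, and that

$$
\|f\|_*=1,\qquad\mu:=\|\Pi f\|_*>\lambda .
$$

Put $A=(\mathsf CT\mathsf C^{-1})^\top$. This matrix is stable and invertible, and $\mathcal M=\{((A^k)^\top y)_k:y\in\mathbb R^n\}$.

Choose a norming functional for $\Pi f$ on $(\mathcal M,\|\cdot\|_*)$, and represent it by $q\in\mathcal M$. Then

$$
\langle q,g\rangle\le\|g\|_*\quad\text{for all }g\in\mathcal M,\qquad\langle q,f\rangle=\langle q,\Pi f\rangle=\mu .\tag{B.1}
$$

Write $q_k=(A^k)^\top y$. Let $G=\sum_k(A^k)^\top A^k$, and define $B$ by $A^\top GB=-y$.

Any response of this plant satisfies $X_t=A^t+\sum_{k<t}A^{t-1-k}BU_k$. In the cost $\sum_k(\|X_k\|_F^2+\|U_k\|^2)$, the term linear in $U$ is

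$$
2\sum_kU_k(A^{k+1})^\top GB=-2\langle q,u(\Phi)\rangle .
$$

Therefore

$$
C(0)-C(\Phi)=2\langle q,u(\Phi)\rangle+O\big(\|u(\Phi)\|_1^2\big).\tag{B.2}
$$

Here and below, the implied constants do not depend on $\varepsilon$, $\theta$ or $K$.

Take the DRC with $u(\Phi)=\varepsilon f$. By (B.1) and (B.2), its cost reduction is $2\mu\varepsilon(1+O(\varepsilon))$.

Now suppose that a stabilizing gain has $\delta:=\|u(\Phi^K)\|_*\le\theta\lambda\varepsilon$. The first term of $u(\Phi^K)$ is $K^\top$, so $\|K\|=O(\delta)$. Since $A$ is stable, for small $\varepsilon$ the sequence $u(\Phi^K)$ differs by $O(\delta^2)$ in $\ell_1$ from $((KA^k)^\top)_k\in\mathcal M$. By (B.1) and (B.2),

$$
C(0)-C(K)\le2\delta+O(\delta^2)\le2\theta\lambda\varepsilon\,(1+O(\varepsilon)).
$$

Since $\lambda<\mu$, we can fix $\varepsilon$ so small that this is less than $\theta(C(0)-C(\Phi))$ for all $\theta\in(0,1]$. ∎

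We build projections of large norm by adding slow modes one at a time.

**Lemma 10.** *Let $\Pi$ be the orthogonal projection onto a finite-dimensional shift-invariant subspace $\mathcal M$. Let $f$ be summable, and define the residual $e=\sum_k(f-\Pi f)_k$. For a unit vector $v$ and $a\in(0,1)$, put $\varphi_a=((1-a)a^kv)_k$. For $a$ near $1$, the subspace $\mathcal M+\operatorname{span}\varphi_a$ is shift invariant and has dimension $\dim\mathcal M+1$. Its projection $\Pi_a$ satisfies*

$$
\big\|\Pi_af-\Pi f-2(v^\top e)\varphi_a\big\|_1\to0\qquad\text{as }a\uparrow1 .\tag{B.3}
$$

*In particular, the new residual tends to $e-2(v^\top e)v$, and $\|\Pi_af\|_W\to\|\Pi f\|_W+2|v^\top e|\,h_W(v)$.*

*Proof.* The shift multiplies $\varphi_a$ by $a$, so the enlarged subspace is shift invariant. The elements of $\mathcal M$ are summable, and the terms of $\varphi_a$ have norm at most $1-a$. Hence $\|\Pi\varphi_a\|_1=O(1-a)$. For $\psi=\varphi_a-\Pi\varphi_a$, we get

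$$
\|\psi\|_2^2=\frac{1-a}{1+a}+O\big((1-a)^2\big),\qquad\langle f,\psi\rangle=\langle f-\Pi f,\varphi_a\rangle=(1-a)\big(v^\top e+o(1)\big).
$$

Thus $\psi\ne0$ for $a$ near $1$. The formula $\Pi_af=\Pi f+\langle f,\psi\rangle\psi/\|\psi\|_2^2$ then gives (B.3).

The terms of $\varphi_a$ sum to $v$, which gives the new residual. For the last claim, split the sum defining $\|\cdot\|_W$ at a large fixed index. Before that index $\varphi_a$ tends to zero, and after it $\Pi f$ has small $\ell_1$ norm. ∎

**Proof of Theorem 3(a).** Fix a unit vector $v$. All sequences in this part are scalar sequences times $v$. Start with $\mathcal M=\{0\}$ and $f=(v,0,0,\dots)$. At each stage, write $\hat f(1)=\sigma v$ and $\widehat{\Pi f}(1)=\rho v$. Initially $\sigma=1$ and $\rho=0$. We use two operations.

1. Add a slow mode in direction $v$. By Lemma 10, this changes $\rho$ to a number arbitrarily close to $2\sigma-\rho$.
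2. Multiply $\hat f$ by $(a-\zeta)/(1-a\zeta)$. This preserves $\|f\|_{\mathcal H_\infty}=1$ and reverses the sign of $\sigma$. As $a\uparrow1$, the new $f$ tends to the old one in $\ell_2$, so the change in $\rho$ is arbitrarily small.

Apply the first operation $n$ times, with the second between consecutive applications. The successive values of $\rho$ can be made arbitrarily close to $2,-4,6,\dots,(-1)^{n-1}2n$. At the end, $\dim\mathcal M=n$ and $\|\Pi f\|_{\mathcal H_\infty}\ge|\rho|>\lambda$. Lemma 9 applies. ∎

**Proof of Theorem 3(b).** We start from Landau's function. Let $c_j=4^{-j}\binom{2j}j$ be the Taylor coefficients of $(1-\zeta)^{-1/2}$, and let $P(\zeta)=\sum_{j\le d}c_j\zeta^j$. The $c_j$ are positive and strictly decreasing. By the Eneström–Kakeya theorem, $P$ has no zero in the closed unit disc. Hence

$$
\vartheta(\zeta)=\zeta^dP(1/\zeta)/P(\zeta)=\sum_{s\ge0}\vartheta_s\zeta^s
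$$

is a real Blaschke product of degree $d$, with $\vartheta(1)=1$.

The series $P^2$ and $(1-\zeta)^{-1}$ agree up to degree $d$. So $\sum_{s\le d}\vartheta_s$ is the coefficient of $\zeta^d$ in $\vartheta P^2=\zeta^dP(1/\zeta)P(\zeta)$. Wallis' inequality gives $c_j^2\ge1/(\pi(j+1))$, and therefore

$$
\gamma:=\sum_{s\le d}\vartheta_s=\sum_{j\le d}c_j^2\ge\tfrac1\pi\ln(d+1).
$$

Choose unit vectors $v_0$ and $v_1$ with $h_W(v_0)=r_{\rm in}$ and $h_W(v_1)=r_{\rm out}$. Let $\mathcal M$ consist of the sequences $gv_0$, where $g$ is a real scalar sequence and $\hat g$ is orthogonal to $\vartheta\mathcal H_2$. This subspace is shift invariant and has dimension $d$.

Take $\hat f(\zeta)=\zeta^dv_0$, so that $\|f\|_W=r_{\rm in}$. The projection of $\zeta^d$ onto $\vartheta\mathcal H_2$ is $\vartheta(\zeta)\sum_{s\le d}\vartheta_s\zeta^{d-s}$. Evaluating at $\zeta=1$ shows that the residual is $e=\gamma v_0$.

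Now use Lemma 10. Add one mode whose reflection $I-2vv^\top$ maps $v_0$ to $v_1$. The residual becomes arbitrarily close to $\gamma v_1$. Then add $n-d-1$ modes in direction $v_1$. Up to arbitrarily small errors, each of them reverses the residual and increases $\|\Pi f\|_W$ by $2\gamma r_{\rm out}$.

The final subspace has dimension $n$. Since $2(n-d-1)\gamma\,\chi(W)>\lambda$, we can arrange that $\|\Pi f\|_W>\lambda\|f\|_W$. Lemma 9 applies. ∎

## Appendix C. Proof of Corollary 4

(a) Put $\lambda=\sqrt n\,\Lambda_n$. View $\Pi_K$ as an infinite real matrix with $n\times n$ blocks $\Pi_{kj}$. By (8), $\Phi^K_j=\sum_k\Phi_k\Pi_{kj}$. By (10), the absolute values of the entries in each scalar column sum to at most $\lambda$. The same holds for the rows, because the matrix is symmetric.

Let $\Pi^{N}$ be the leading $N\times N$ block section of this matrix. Let $\Phi^{N}=[\Phi_0\ \cdots\ \Phi_{N-1}]$, and let $w^{N}$ be the stack of $w_{t-1},\dots,w_{t-N}$. The entrywise absolute value of $\Pi^{N}/\lambda$ is doubly substochastic, so it is dominated by a doubly stochastic matrix. By Birkhoff's theorem, $\Pi^{N}/\lambda$ is therefore a convex combination of signed permutation matrices. Each of these preserves the law of $w^{N}$. By convexity,

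$$
\mathbb E\,\phi\big(\Phi^{N}\Pi^{N}w^{N}\big)\le\mathbb E\,\phi\big(\lambda\Phi^{N}w^{N}\big)\le\mathbb E\,\phi(\lambda z_t).
$$

The second inequality is Jensen's, since $\Phi^{N}w^{N}=\mathbb E[z_t\mid w^{N}]$.

Because $\sum_{k,j}\|\Phi_k\|\,\|\Pi_{kj}\|<\infty$, the vectors $\Phi^{N}\Pi^{N}w^{N}$ converge to $z_t^K$ in $L^1$. Fatou's lemma along an almost surely convergent subsequence gives the claim.

(b) For real $c$, put $f_k=\Phi_k^\top c$. Then

$$
\mathbb E(c^\top z_t)^2=\frac1{2\pi}\int_{-\pi}^\pi\|\hat f(e^{i\omega})\|^2s(\omega)\,d\omega .
$$

By (8), the same formula holds for $z_t^K$ with $\Pi_Kf$ in place of $f$. In (9), multiplication by $\Theta$ or $\Theta^*$ preserves pointwise norms. Applying the bound for $P_-$ to each coordinate gives $\mathbb E(c^\top z_t^K)^2\le\|P_-\|_s^2\,\mathbb E(c^\top z_t)^2$. ∎

## Appendix D. Proof of Theorem 5

The claims concern only closed-loop coefficients, so we may take $d_t$ to be white Gaussian noise. The existence of a stabilizing controller implies that $(A,B)$ is stabilizable and $(C_y,A)$ is detectable.

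**Innovations.** Let $M$ be the steady-state Kalman gain. The error $e_t=x_t-\hat x_t$ and the innovation $\nu_t$ obey

$$
\nu_t=C_y(Ae_{t-1}+w_{t-1})+v_t,\qquad e_t=Ae_{t-1}+w_{t-1}-M\nu_t .
$$

These equations do not involve the controller. We use three standard facts (Anderson and Moore, 1979): $(I-MC_y)A$ is stable, $\nu$ is white with a covariance $\Omega\succ0$, and $e_t$ is independent of $(\nu_s)_{s\le t}$.

We have $\hat x_t=\bar x_t+M\nu_t$, where the prediction $\bar x_t=A\hat x_{t-1}+Bu_{t-1}$ satisfies

$$
\bar x_{t+1}=A\bar x_t+Bu_t+AM\nu_t,\qquad y_t=C_y\bar x_t+\nu_t .
$$

This system has the same matrices $A,B,C_y$ as the plant, so the given controller stabilizes it. Under that controller,

$$
(\hat x_t,u_t)=\sum_{k\ge0}\Psi_k\,\Omega^{-1/2}\nu_{t-k},
$$

where $\Psi$ is summable and satisfies the recursion in (3) with $X_0=M\Omega^{1/2}$.

**Conversion.** The matrix $M\Omega^{1/2}$ need not have full row rank, so we add a small auxiliary noise. Fix a stabilizing $K_0$, with response $\Phi^{K_0}$ as in Section 2.1. Let $\eta_t\sim\mathcal N(0,I_n)$ be white and independent of $d$. For $\varepsilon>0$, put

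$$
\tilde z_t=z_t+\varepsilon\sum_{k\ge0}\Phi_k^{K_0}\eta_{t-k}.
$$

The coefficients of $\tilde z_t-(e_t,0)$ with respect to the white noise $(\Omega^{-1/2}\nu,\eta)$ are $[\Psi_k\ \ \varepsilon\Phi^{K_0}_k]$. They form a response with $E=[M\Omega^{1/2}\ \ \varepsilon I]$, and $EE^\top\succ0$.

By Lemmas 6 and 7, there is a stabilizing $K$ for which the process $\xi_t=(A+BK)\xi_{t-1}+M\nu_t+\varepsilon\eta_t$ satisfies

$$
\mathbb E[\tilde z_t-(e_t,0)\mid\xi_t]=(\xi_t,K\xi_t).
$$

Since $e_t$ is independent of $(\nu_s,\eta_s)_{s\le t}$, it follows that

$$
\mathbb E[\tilde z_t\mid\xi_t,e_t]=(\xi_t+e_t,\,K\xi_t).\tag{D.1}
$$

Setting $\eta=0$ on the right side gives the closed loop $\Phi'$ of the controller $u_t=K\hat x_t$. This controller is stabilizing, because $A+BK$ and $(I-MC_y)A$ are stable.

**Bounds.** The pair $(\xi_t,e_t)$ is the state of a stable system of order $2n$ driven by $(d_t,\eta_t)$. The coefficient sequences of its linear functionals therefore form a shift-invariant subspace of dimension at most $2n$. The Gaussian conditional expectation in (D.1) acts on coefficient sequences as the orthogonal projection onto this subspace.

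For $c\in\mathbb C^{n+m}$, put $f_k=\Phi_k^\top c$ and $g_k=(\Phi_k')^\top c$, and let $b=\|\Phi^{K_0}\|_1$. By (D.1), $g$ is the $d$-component of the projection of the sequence $(f_k,\ \varepsilon(\Phi^{K_0}_k)^\top c)_k$. Orthogonality and Lemma 8 give

$$
\begin{aligned}
\|g\|_2^2&\le\|f\|_2^2+\varepsilon^2b^2\|c\|^2,\\
\|g\|_{\mathcal H_\infty}&\le4n\big(\|f\|_{\mathcal H_\infty}+\varepsilon b\|c\|\big),\\
\|g\|_1&\le\Lambda_{2n}\big(\|f\|_1+\varepsilon b\|c\|\big).
\end{aligned}
$$

The number $b$ does not depend on $\varepsilon$. For small $\varepsilon$, the three claims follow as in Section 4.3. ∎

## Appendix E. Auxiliaries

The first lemma is a vector form of the bound of Boyd and Doyle (1987).

**Lemma 11.** *Let $\psi$ be a bounded $\mathbb C^p$-valued function on the unit circle, with Fourier coefficients $h_j$. If the Hankel matrix $\Gamma=[h_{i+j}]_{i,j\ge0}$ has rank at most $n$, then $\sum_{j\ge0}\|h_j\|\le2n\sup\|\psi\|$.*

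*Proof.* For a scalar sequence $a\in\ell_2$, the vector $(\Gamma a)_i$ is the $i$th Fourier coefficient of $\psi(\zeta)\hat a(\bar\zeta)$. Hence $\|\Gamma\|\le\sup\|\psi\|$, and the nuclear norm of $\Gamma$ is at most $n\sup\|\psi\|$.

Let $\delta_i$ be the standard basis of $\ell_2$, and choose unit vectors $v_j$ with $v_j^*h_j=\|h_j\|$. Then

$$
\|h_{2i}\|=\langle\Gamma\delta_i,\ \delta_i\otimes v_{2i}\rangle,\qquad\|h_{2i+1}\|=\langle\Gamma\delta_i,\ \delta_{i+1}\otimes v_{2i+1}\rangle .
$$

Each of the two sums over $i$ pairs $\Gamma$ with two orthonormal families. Each is therefore at most the nuclear norm. ∎

**Lemma 12.** *Let $\Theta(\zeta)=\sum_{s\ge0}\Theta_s\zeta^s$ be a matrix function analytic near the closed unit disc. Suppose that $\|\Theta\|\le1$ on the unit circle and that $\int_{-\pi}^\pi\|\Theta'(e^{i\omega})\|\,d\omega\le2\pi n$, where $n\ge1$. Then, for all $k\ge0$ and $|\zeta|=1$,*

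$$
\Big\|\sum_{s>k}\Theta_s\zeta^s\Big\|\le\frac1\pi\ln n+5 .
$$

*Proof.* By rotation, assume $\zeta=1$. Put

$$
N=k+\tfrac12,\qquad \tau_s=\max\{0,\,1-s/(2N)\},\qquad \sigma_s=\mathbf 1_{\{s\le k\}}-\tau_s .
$$

Then

$$
\sum_{s>k}\Theta_s=\Theta(1)-\sum_{s\ge0}\tau_s\Theta_s-\sum_{s\ge0}\sigma_s\Theta_s .
$$

The second term on the right is a Fejér mean, so the first two terms each have norm at most one.

For $0\le j\le k$ we have $\sigma_{k-j}=-\sigma_{k+1+j}=(k-j)/(2N)$, and all other $\sigma_s$ vanish. Hence

$$
\sum_{s\ge0}\sigma_s\Theta_s=\frac i{2\pi}\int_{-\pi}^\pi\Theta(e^{i\omega})\,e^{-iN\omega}\kappa(\omega)\,d\omega,
$$

where

$$
\kappa(\omega)=\sum_{j=0}^k\frac{k-j}N\sin\big((j+\tfrac12)\omega\big)=\frac1{2\sin(\omega/2)}-\frac{\sin N\omega}{4N\sin^2(\omega/2)} .
$$

The first expression gives $|\kappa|\le N/2$. The second gives

$$
\Big|\kappa(\omega)-\frac1\omega\Big|\le\frac15+\frac{\pi^2}{4N\omega^2}\qquad(0<|\omega|\le\pi).
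$$

We bound the integral, including its factor $1/(2\pi)$, in four parts.

1. The range $|\omega|\le1/N$ contributes at most $1/(2\pi)$.
2. On $1/N<|\omega|\le\pi$, replacing $\kappa(\omega)$ by $1/\omega$ causes an error of at most $\frac15+\frac\pi4$.
3. After this replacement, the range $1/N<|\omega|\le\min\{\pi,n/N\}$ contributes at most $\frac1\pi\ln n$.
4. If $n/N<\pi$, integration by parts gives
$$
\Big\|\int_{n/N}^\pi\frac{\Theta(e^{i\omega})}\omega\,e^{-iN\omega}\,d\omega\Big\|\le\frac2n+\frac1n\int_{n/N}^\pi\|\Theta'(e^{i\omega})\|\,d\omega ,
$$
and likewise for negative $\omega$. The remaining range therefore contributes at most $\frac2\pi+1$.

The total is at most

$$
\frac1\pi\ln n+2+\frac1{2\pi}+\frac15+\frac\pi4+\frac2\pi+1<\frac1\pi\ln n+5 .\qquad∎
$$
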